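# The Collision Probability of Bounded-Rational Motion Planning Under Bounded Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pacelli and Majumdar used differential privacy to show that bounded-rational (Gibbs) controllers tolerate state estimation error. Their guarantee requires Lipschitz costs, so it does not cover their leading example, motion planning among hard obstacles. We determine the best possible guarantee for a continuous-time version of that example, with a Brownian prior and causal estimation errors of size at most $\delta$. In every bounded, Dirichlet-regular workspace and for small $\delta$, the worst-case online collision probability is comparable to the offline probability of passing within $\delta$ of an obstacle. The constants depend only on the dimension. This probability is at least linear in $\delta$ at every temperature. When smooth obstacles hide the goal, the worst-case collision probability is of order $\min\{1,\delta D\}$, uniformly in the temperature, where $D$ is the information the planner uses. For solid obstacles and an uncertain start, any other controller either collides with comparable probability under a constant sensor bias or pays a comparable amount of relative entropy.

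## I. Introduction

A bounded-rational controller minimizes its expected cost plus $\beta^{-1}$ times its relative entropy from a prior. Pacelli and Majumdar [1] observed that such a controller is an exponential mechanism. They used its privacy to bound the *online* cost, incurred when feedback passes through a faulty estimator, by quantities measured *offline* with perfect feedback. The bound holds outside an event of probability $\gamma$, and they leave its tightness open.

The experiment that motivates their work is a robot crossing a wall with two slits. Collisions there have infinite cost, so the Lipschitz condition in their theorem fails and the theorem gives no information. The experiment suggests that a smaller $\beta$ makes the robot safer. It does not show how safe the robot can be made, or whether a guarantee from offline data exists at all.

**Statement of Contributions.** We answer both questions for a single integrator with a Brownian prior in a bounded, regular workspace. Let $\Gamma(\delta)$ be the largest collision probability that errors of size $\delta$ can cause. Let $N(\delta)$ be the offline probability of passing within $\delta$ of an obstacle, and let $r$ be the goal radius. For $\delta\le\min\{r,\beta^{-1/2}\}/10$ we prove

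$$c_nN(\delta)\ \le\ \Gamma(\delta)\ \le\ C_n\big[N(\delta)+\delta^2(\beta+r^{-2})\big],$$

where the constants depend only on the dimension $n$ (Theorems 1 and 2). We then establish four limits on the approach of [1].

- For every workspace and every $\beta$, including $\beta=0$, the failure probability is at least linear in $\delta$ (Theorem 3).
- For solid obstacles and an uncertain start, no other mechanism improves the order of collision probability plus relative entropy from the Gibbs law (Theorem 4).
- For smooth obstacles that hide the goal, $\Gamma(\delta)$ is of order $\min\{1,\delta(1+\sqrt\beta)\}$ (Theorem 5).
- Offline travel time, information usage and error size alone cannot certify a small collision probability (Proposition 1).

## II. Related Work

### A. Performance Bounds Under Estimation Error

The closest work is [1]. Bounds for certainty-equivalent controllers are known for linear systems [2] and for smooth costs and dynamics [3]. Lower bounds on the expected cost attainable with a given sensor appear in [4], and methods for estimating the collision probability of a given closed loop appear in [5]. We know of no earlier two-sided bound for a Gibbs planner with hard obstacles and worst-case errors. The difficulty is that its drift is unbounded near the obstacles.

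### B. Path-Integral Control and Conditioned Diffusions

Our model is the diffusion form of linearly solvable control [6], [7], and the planner is a Doob transform [8]. That the drift of such a process is a local martingale is known; see, for example, the treatment of Föllmer's drift in [9]. We use this fact to control the accumulated effect of arbitrary estimation errors.

Theorem 3 rests on Gaussian isoperimetry [10], which has been used in a similar spirit to prove that classifiers are fragile [11]. The probability $N(\delta)$ measures the effect of deleting a boundary layer, a subject studied for spectra by Davies [12]. For smooth obstacles we estimate it with the classical identities of Hadamard [13] and Rellich [14].

## III. Notation

Sets are in boldface, and $\mathbf B(y,\rho)$ is an open Euclidean ball. Relative entropy is $\mathbb D[\cdot\|\cdot]$. The symbols $\mathbb P_y,\mathbb E_y$ refer to the offline planner started at $y$, and $\mathbb E_y^\perp$ refers to Brownian motion. The subscript is omitted when $y$ is the start $x$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ may change from line to line, and $c_n,C_n$ depend only on $n$. We write $f\asymp h$ when $cf\le h\le Cf$.

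## IV. Robustness of the Bounded-Rational Planner

### A. Problem Statement

The free space $\mathbf F\subset\mathbb R^n$, $n\ge2$, is bounded, open and connected. Its complement $\mathbf O$ is the obstacle set, and $d(y):=\operatorname{dist}(y,\mathbf O)$. We assume that $\mathbf F$ is *regular*: Brownian motion started on $\partial\mathbf F$ returns to $\mathbf O$ immediately. This allows arbitrarily small obstacles but excludes, for instance, isolated points.

The robot starts at $x$, and the goal is the closed ball of radius $r$ about $g$. The balls $\mathbf B(x,8r)$ and $\mathbf B(g,8r)$ are disjoint subsets of $\mathbf F$. We call $(\mathbf F,x,g,r)$ a *workspace*. For $\beta\ge0$ put $\ell:=\min\{r,\beta^{-1/2}\}$, and define

$$\sigma_\rho:=\inf\{t:d(X_t)\le\rho\},\qquad \tau_R:=\inf\{t:|X_t-g|\le R\},\qquad \tau:=\tau_r .$$

A run ends at collision, $\sigma_0$, or at arrival, $\tau$.

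Let $p_t$ be the transition density of Brownian motion killed on $\mathbf O$, and set

$$Z(y):=\int_0^\infty e^{-\beta t}p_t(y,g)\,dt,\qquad b:=\nabla\log Z .$$

The function $Z$ is a positive solution of $\Delta Z=2\beta Z$ on $\mathbf F\setminus\{g\}$. It extends continuously by zero to $\mathbf O$.

The *offline planner* is the diffusion $dX_t=b(X_t)\,dt+dW_t$. If not stopped, it reaches $g$ at a time $T=\tau_0$ with density $e^{-\beta t}p_t(x,g)/Z(x)$. Given $T$, its path is a Brownian bridge conditioned to stay in $\mathbf F$. For a stopping time $S$, its density relative to Brownian motion on $\{S<T\}$ is

$$1_{\{S<\sigma_0\}}\;e^{-\beta S}\,Z(X_S)/Z(X_0).\tag{1}$$

Write $\mathcal T^\beta$ for the law of a run of the planner and $\mathcal T^\perp$ for the law of a Brownian run. For $\beta>0$, (1) shows that $\mathcal T^\beta$ is the Gibbs measure for the following cost $H$. On arrival, $H$ is the travel time $\tau$ plus the terminal cost $-\beta^{-1}\log Z(X_\tau)$, which is the free energy of the remaining trip to $g$. On collision, $H=\infty$. Any law $\mathcal T$ of runs from $x$ with finite cost and relative entropy satisfies

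$$\mathbb E_{\mathcal T}[H]+\beta^{-1}\mathbb D[\mathcal T\|\mathcal T^\perp]=-\beta^{-1}\log Z(x)+\beta^{-1}\mathbb D[\mathcal T\|\mathcal T^\beta].\tag{2}$$

**Remark 1.** This is a continuous-time counterpart of [1, Section VI-A]. Brownian motion replaces the Gaussian steps, travel time replaces path length, and the horizon is not fixed. Our theorems concern this model.

A *$\delta$-estimator* produces $\hat X_t$ causally from the state history and an independent random seed, with $|\hat X_t-X_t|\le\delta$ at all times. The *online planner* is

$$dX_t=b(\hat X_t)\,dt+dW_t .$$

**Definition.** The *worst-case collision probability* $\Gamma(\delta)$ is the supremum, over $\delta$-estimators, of the online probability of $\{\sigma_0<\tau\}$. The *near-miss probabilities* are $N_R(\delta):=\mathbb P\{\sigma_\delta<\tau_R\}$, and $N:=N_r$.

Thus $N_{2r}\le N\le N_0$. Close to an obstacle the online equation may be undefined, for example when $\hat X_t\in\mathbf O$. Any convention may be used there. The upper bound counts all such runs as failures, and the lower bounds never produce them.

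### B. The Optimal Failure Probability

The first result has the form of the random privacy guarantee in [1]. Offline, the estimator runs alongside the robot but is not used for feedback.

**Theorem 1.** *Let $\delta\le\ell/10$ and $0<\varepsilon\le1$. For every $\delta$-estimator there is an event of online probability at least*

$$1-C_n\varepsilon^{-2}\big[N(\delta)+\delta^2/\ell^2\big]$$

*on which the robot arrives without collision and the density of the online law relative to the offline law lies in $[e^{-\varepsilon},e^{\varepsilon}]$. In particular, $\Gamma(\delta)\le C_n[N(\delta)+\delta^2/\ell^2]$.*

*Proof.* See Appendix B.

The runs in this event contribute at most $e^\varepsilon\mathbb E[\tau]$ to the expected online travel time. The constant does not depend on the length of the route. The reason is that the accumulated squared drift error is controlled, in expectation, by $\delta^2$ times the quadratic variation of the martingale $b(X_t)$, and optional stopping evaluates that variation from the endpoints alone.

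**Theorem 2.** *For $\delta\le\ell/10$, every workspace satisfies $\Gamma(\delta)\ge c_nN(\delta)$.*

*Proof.* See Appendix C.

Collisions have offline probability zero. Hence no guarantee of the kind in Theorem 1 can have failure probability below $c_nN(\delta)$, however large $\varepsilon$ is.

Theorem 2 places no condition on the size of the obstacles. Its proof uses a duality between two cones. Near an obstacle, the estimator can produce arbitrarily large drifts in some cone of directions, and the obstacle must contain a piece of the polar cone. A small obstacle therefore gives the estimator more freedom to steer.

### C. Information Forces Near Misses

Let $e^{-I_t}$ be the probability that a Brownian bridge from $x$ to $g$ of duration $t$ stays in $\mathbf F$. Given $T=t$, the relative entropy of the planner from this bridge is $I_t$. It is the information spent on avoiding obstacles. Define

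$$\kappa(I):=e^{I}\varphi\big(\Phi^{-1}(e^{-I})\big).$$

This function is continuous and positive on $(0,\infty)$, and $\kappa(I)\sim\sqrt{2I}$ as $I\to\infty$. Say that the goal is *hidden* if the segment from $x$ to $g$ meets the interior of $\mathbf O$.

**Theorem 3.** *For every workspace and all $\delta>0$,*

$$N_0(\delta)\ \ge\ \mathbb E\Big[1-\exp\big(-2\delta\,\kappa(I_T)/\sqrt T\big)\Big].\tag{3}$$

*Consequently, for $\delta\le\ell/10$:*

*(a) $N_{2r}(\delta)\ge c\delta$, where $c$ depends on the workspace and on $\beta$.*

*(b) If the goal is hidden, then $N_0(\delta)\ge c\delta/\ell$, where $c$ depends only on the workspace.*

*Proof.* See Appendix D.

By (a), the quadratic term in Theorem 1 is negligible as $\delta\to0$. For every workspace and every $\beta$, the ratio $\Gamma(\delta)/N(\delta)$ therefore eventually lies between two positive constants depending only on $n$.

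## V. Extension to Arbitrary Controllers

The authors of [1] propose trying other mechanisms. We allow any causal, randomized controller $\mathcal U$, with unlimited memory, that commands a continuous displacement of the robot from its estimates. Write $\mathcal T[\mathcal U]$ for the law of its offline run.

A controller that knows its start exactly can ignore its sensor. In this section the start is therefore uniform on $\mathbf B(x,2\delta)$, for both $\mathcal T[\mathcal U]$ and $\mathcal T^\beta$. Call the obstacles *$a$-solid* if $\mathbf O$ fills at least a fraction $a$ of $\mathbf B(p,\rho)$ for every $p\in\partial\mathbf F$ and $\rho\le r$.

**Theorem 4.** *Suppose the obstacles are $a$-solid and $\delta\le\ell/10$. There is a vector $v$ with $|v|\le\delta$ such that, under the constant bias $\hat X_t=X_t-v$, every controller satisfies*

$$\Pr\{\text{online collision}\}+\mathbb D\big[\mathcal T[\mathcal U]\,\big\|\,\mathcal T^\beta\big]\ \ge\ c_n\,a\,N_{2r}(\delta).$$

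*Proof.* See Appendix C.

By (2), for $\beta>0$ the second term is $\beta$ times the controller's excess in the bounded-rational objective. The right side is at least linear in $\delta$ by Theorem 3.

**Remark 2.** Neither term can be omitted. The Gibbs planner makes the second term zero. The planner built for $\{d>\delta\}$ never collides under a constant bias of size $\delta$. Started at $x$, it pays relative entropy at most $-\log(1-N_0(\delta))$.

## VI. Examples

### A. Smooth Obstacles

**Scenario.** The free space is a $C^\infty$ domain and the goal is hidden. One example is a double slit with rounded corners whose wall blocks the straight route.

**Results.** Both the error size and the temperature enter at a sharp rate.

**Theorem 5.** *In this scenario, for all $\beta\ge0$ and $\delta>0$,*

$$\Gamma(\delta)\asymp\min\{1,\delta(1+\sqrt\beta)\},\qquad \mathbb D[\mathcal T^\beta\|\mathcal T^\perp]\asymp\frac1{\mathbb E[\tau]}\asymp1+\sqrt\beta .$$

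*For $\delta\le\ell/10$, also $N_{2r}(\delta)\asymp N_0(\delta)\asymp\delta(1+\sqrt\beta)$. All constants depend only on the workspace.*

*Proof.* See Appendix E.

This supports the trend observed in [1] and gives its extent. Until it saturates, the collision probability is comparable to the error size times the information used. Lowering $\beta$ reduces it by the same order as it increases the travel time, and it never falls below order $\delta$.

### B. A Screen of Small Obstacles

**Scenario.** Take any workspace in which $\mathbf B(x,10r)$ and $\mathbf B(g,10r)$ are disjoint subsets of $\mathbf F$. Fix $\beta$ and $\delta\le\ell/10$. Add closed balls of radius $\eta$ as obstacles, centered on a finite $\delta$-net of the sphere $\partial\mathbf B(x,9r)$.

**Results.** The new obstacles have almost no effect offline.

**Proposition 1.** *As $\eta\to0$, the quantities $\mathbb E[\tau]$ and $\mathbb D[\mathcal T^\beta\|\mathcal T^\perp]$ converge to their original values. For all small $\eta>0$, however, $\Gamma(\delta)\ge c_n$.*

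*Proof.* See Appendix E.

Since $\delta$ is arbitrarily small, a guarantee for hard obstacles must use more than offline cost, information and error size.

## VII. Conclusion

In the Brownian model, the guarantee of [1] extends to hard obstacles. For small errors, its optimal failure probability is the offline near-miss probability, up to factors depending on the dimension. That probability can be estimated by simulating the planner with perfect feedback, and no temperature makes it $o(\delta)$.

**Future Work.** Our lower bounds use persistent errors, and independent measurement noise may behave differently. The estimator in Theorem 2 also exploits arbitrarily large drifts, so actuator limits may weaken that bound for small obstacles. Discrete time and dynamics with inertia remain open.

## Appendix A: Preliminary Estimates

A *solution* means a solution of $\Delta u=2\beta u$.

**Lemma 1.** *Let $\mathbf B(y,\rho)\subset\mathbf F\setminus\{g\}$, $\rho\le\ell$ and $0<\theta<1$. With constants depending only on $n$ and $\theta$:*

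*(i) Nonnegative solutions in $\mathbf B(y,\rho)$ satisfy $\sup u\le C\inf u$ on $\mathbf B(y,\theta\rho)$. Also $|b(y)|\le C/\rho$.*

*(ii) The planner from $y$, stopped at time $\rho^2$ or on leaving $\mathbf B(y,\theta\rho)$, has density at least $c$ relative to Brownian motion.*

*Proof.* After rescaling to the unit ball, the coefficient of the equation is $2\beta\rho^2\le2$. Part (i) is then Harnack's inequality and the interior gradient estimate [15]. Part (ii) follows from (i) and (1). ∎

**Lemma 2.** *For $\rho\le\ell$ and $R\le2r$, we have $N_R(\rho/2)\ge c_nN_R(\rho)$.*

*Proof.* Let $y=X_{\sigma_\rho}$, and let $p$ be a nearest point of $\mathbf O$. The ball $\mathbf B(y,\rho)$ lies in $\mathbf F\setminus\mathbf B(g,6r)$. By Lemma 1(ii), with probability at least $c_n$ the planner leaves $\mathbf B(y,3\rho/4)$ within $\rho/4$ of the boundary point closest to $p$. There $d\le\rho/2$. ∎

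**Lemma 3.** *For $\beta\le\beta_0$ and $\delta\le r$, we have $N_{2r}(\delta)\ge cN_0(\delta)$, where $c$ depends only on $\beta_0$ and the workspace.*

*Proof.* Put

$$u(y)=\mathbb E^\perp_y\big[e^{-\beta\sigma_\delta}Z(X_{\sigma_\delta})\big],\qquad \tilde u(y)=\mathbb E^\perp_y\big[e^{-\beta\sigma_\delta}Z(X_{\sigma_\delta});\,\sigma_\delta<\tau_{2r}\big].$$

By (1), $u(x)=Z(x)N_0(\delta)$ and $\tilde u(x)=Z(x)N_{2r}(\delta)$.

Let $M=u(y^*)$ be the maximum of $u$ on $\mathbf S=\partial\mathbf B(g,3r)$. Since $u$ is subharmonic on $\{d>\delta\}$, we have $u\le M$ inside $\mathbf S$. Brownian motion from $y^*$ leaves $\mathbf B(g,\operatorname{diam}\mathbf F)$ before $\tau_{2r}$ with probability at least $c$. The strong Markov property therefore gives $(u-\tilde u)(y^*)\le(1-c)M$.

Harnack's inequality in $\{2r<|y-g|<4r\}$ now gives $\tilde u\ge c'M\ge c'u$ on $\mathbf S$. Also $\tilde u=u$ on $\{d=\delta\}$. Stopping Brownian motion from $x$ on the union of these two sets gives $\tilde u(x)\ge c'u(x)$. ∎

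Let $G_\eta$ be the Green function of $\beta-\frac12\Delta$ on $\mathbf F_\eta:=\{d>\eta\}$. Thus $Z=G_0(\cdot,g)$.

**Lemma 4.** *There are $\eta_0,C>0$, depending only on the workspace, such that for $0\le\eta\le\eta_0$,*

$$G_\eta(x,g)\ge e^{-C/\ell},\qquad \bar T_\eta:=\frac{\int G_\eta(x,z)G_\eta(z,g)\,dz}{G_\eta(x,g)}\le C\ell .$$

*Proof.* Comparison with the Green function of $\mathbf B(g,2\ell)$ gives $G_\eta(\cdot,g)\ge c\ell^{2-n}\ge c'$ on $\partial\mathbf B(g,\ell)$. Fix a simple polygonal path in $\mathbf F$ from $x$ to $g$, and take $\eta_0$ less than $r$ and less than half its clearance. A Harnack chain of $O(1/\ell)$ balls along the path proves the first bound.

By the semigroup property, $\bar T_\eta$ is the mean duration of the planner built for $\mathbf F_\eta$. Since $\mathbf F$ is bounded, $A:=\int_0^\infty e^{\lambda t}p_t(x,g)\,dt$ is finite for some $\lambda>0$. Jensen's inequality gives $e^{(\beta+\lambda)\bar T_\eta}\le A/G_\eta(x,g)$. The second bound follows because $\beta+\lambda\asymp\ell^{-2}$. ∎

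## Appendix B: Proof of the Upper Bound

*Proof of Theorem 1.* All constants in this proof depend only on $n$. Put

$$\zeta=\tau\wedge\sigma_{6\delta},\qquad \zeta'=\tau\wedge\sigma_\delta,\qquad w(z)=\sup_{|z'-z|\le\delta}|b(z')-b(z)|^2 .$$

We first show that

$$\mathbb E\int_0^\zeta w(X_t)\,dt\le C\big[N(\delta)+\delta^2/\ell^2\big].\tag{4}$$

*Step 1: the drift is a martingale.* Differentiating $\frac12\Delta\log Z+\frac12|b|^2=\beta$ gives $\frac12\Delta b+(b\cdot\nabla)b=0$. By Itô's formula, $b(X_{t\wedge\zeta'})$ is a bounded martingale. By Lemma 1, its final value has norm at most $C/\delta$ if $\sigma_\delta<\tau$, and at most $C/\ell$ otherwise. Hence

$$\delta^2\,\mathbb E\int_0^{\zeta'}|\nabla b(X_t)|^2\,dt\le\delta^2\,\mathbb E|b(X_{\zeta'})|^2\le C\big[N(\delta)+\delta^2/\ell^2\big].\tag{5}$$

*Step 2: from gradients to worst-case errors.* Let $\mathbf D=\{z:d(z)>6\delta,\ |z-g|>r+5\delta\}$. For $z\in\mathbf D$, let $\bar b$ be the mean of $b$ on $\mathbf B(z,2\delta)$. Each component of $Z(b-\bar b)=\nabla Z-\bar bZ$ is a solution, so $Z^2|b-\bar b|^2$ is subharmonic. The mean value inequality, Lemma 1(i) and Poincaré's inequality give

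$$w(z)\le C\operatorname*{avg}_{\mathbf B(z,2\delta)}|b-\bar b|^2\le C\delta^2\operatorname*{avg}_{\mathbf B(z,2\delta)}|\nabla b|^2.\tag{6}$$

Let $G'$ be the Green function of $\beta-\frac12\Delta$ on $\mathbf D'=\{z:d(z)>\delta,\ |z-g|>r\}$. By (1), the planner's occupation density before $\zeta'$ is $\mu(z)=G'(x,z)Z(z)/Z(x)$.

If $z'$ is within $2\delta$ of $\mathbf D$, then $\mathbf B(z',3\delta)\subset\mathbf D'$. The function $G'(x,\cdot)$ is a nonnegative supersolution there, and $\beta\delta^2\le1$. Its average on $\mathbf B(z',2\delta)$ is therefore at most $CG'(x,z')$. Harnack's inequality for $Z$ then gives $\operatorname{avg}_{\mathbf B(z',2\delta)}\mu\le C\mu(z')$. By (6) and Fubini's theorem,

$$\mathbb E\int_0^\zeta(w1_{\mathbf D})(X_t)\,dt\le\int_{\mathbf D}w\mu\le C\delta^2\int_{\mathbf D'}|\nabla b|^2\mu .$$

The right side is bounded by (5).

*Step 3: the layer around the goal.* On $\{r<|z-g|\le r+5\delta\}$, Lemma 1(i) gives $w\le C/\ell^2$. By Lemma 1(ii), the planner started in this layer arrives within time $\delta^2$ with probability at least $c$. By the strong Markov property, its expected time in the layer before $\tau$ is at most $C\delta^2$. This proves (4).

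*Step 4: closing the loop.* Work under the offline law, including the estimator's seed. Define

$$e_t=b(\hat X_t)-b(X_t),\qquad M_t=\int_0^{t\wedge\zeta}e_s\cdot dW_s,\qquad V_t=\int_0^{t\wedge\zeta}|e_s|^2\,ds .$$

Since $|e_t|^2\le w(X_t)$, (4) bounds $\mathbb E[V_\zeta]$. Let $S$ be the first time that $|M_t-V_t/2|=\varepsilon$. Both drifts are bounded before $\zeta$. By Girsanov's theorem, the online law up to $\zeta\wedge S$ has density

$$\exp\big(M_{\zeta\wedge S}-V_{\zeta\wedge S}/2\big)\in[e^{-\varepsilon},e^\varepsilon]$$

relative to the offline law.

Take the event $\{\tau<\sigma_{6\delta}\wedge S\}$, which is determined by time $\zeta\wedge S$. By the inequalities of Doob and Markov, its complement has offline probability at most

$$N(6\delta)+\mathbb P\{\sup_t|M_t|\ge\varepsilon/2\}+\mathbb P\{V_\zeta\ge\varepsilon\}\le N(6\delta)+5\varepsilon^{-2}\mathbb E[V_\zeta].$$

The online probability of the complement is at most $e^\varepsilon$ times as large. Lemma 2 gives $N(6\delta)\le CN(\delta)$, and (4) completes the proof. ∎

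## Appendix C: Proof of the Lower Bounds

*Proof of Theorem 2.* Put $\rho=\delta/10$, and fix a finite $\rho$-net of $\partial\mathbf F$ with points in $\partial\mathbf F$. Let $p$ be a point of the net. While the robot is in $\mathbf B_p:=\mathbf B(p,\delta/2)$, the estimator may report any point of $\mathbf B_p\cap\mathbf F$. Define

$$\mathbf K=\overline{\operatorname{conv}}\;b(\mathbf B_p\cap\mathbf F),\qquad \mathbf C=\overline{\{e:\sup_{k\in\mathbf K}e\cdot k<\infty\}},\qquad \mathbf R=\{f:\mathbf K+tf\subset\mathbf K\text{ for all }t\ge0\}.$$

The recession cone of a nonempty closed convex set is the polar of its barrier cone [16, Corollary 14.2.1]. Thus $\mathbf C$ and $\mathbf R$ are polar to each other.

*Step 1: if $e\in\mathbf C$ and $|e|\le\rho$, then $p+e\in\mathbf O$.* Since $\mathbf O$ is closed, it suffices to treat vectors $e$ with $|e|<\delta/2$ and $e\cdot b\le L<\infty$ on $\mathbf B_p\cap\mathbf F$. The function $h(t)=Z(p+te)$ is continuous on $[0,1]$ and vanishes at $0$. Wherever it is positive, $(\log h)'\le L$. If $h(1)>0$, integrating this inequality back to the last zero of $h$ gives a contradiction. Hence $Z(p+e)=0$.

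*Step 2: the cone $\mathbf Q=\mathbf C-\mathbf R$ is wide.* For $e\in\mathbf C$ and $f\in\mathbf R$ we have $e\cdot f\le0$, so

$$|e-f|^2\ge|e|^2+|f|^2.\tag{7}$$

It follows that the convex cone $\mathbf Q$ is closed. Its polar is $\mathbf Q^\circ=\mathbf R\cap(-\mathbf C)$, in which any two vectors have nonnegative inner product.

If $\mathbf Q^\circ=\{0\}$, then $\mathbf Q=\mathbb R^n$. Otherwise let $m$ be the point of least norm in the convex hull of the unit vectors of $\mathbf Q^\circ$. By Carathéodory's theorem, $m$ is a convex combination of $n+1$ of them, with weights $\lambda_i$. Therefore $|m|^2\ge\sum\lambda_i^2\ge1/(n+1)$. Minimality gives $u\cdot m\ge|m|^2$ for every unit vector $u\in\mathbf Q^\circ$. Hence $\mathbf B(-m,1/(n+1))\subset\mathbf Q^{\circ\circ}=\mathbf Q$.

In both cases, the compact set $\mathbf A_p=\{p+z:z\in\mathbf Q,\ |z|\le\rho\}$ has volume at least $c_n\rho^n$.

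*Step 3: from $\mathbf A_p$, the estimator can cause a collision with probability at least $0.8$.* We may let paths continue through $\mathbf O$, since an earlier collision only helps. Let $z=p+e-f\in\mathbf A_p$, with $e\in\mathbf C$ and $f\in\mathbf R$. By (7) and Step 1, the point $q=z+f=p+e$ lies in $\mathbf O$, and $|q-p|\le\rho$.

Fix an available drift $k_0\in b(\mathbf B_p\cap\mathbf F)$. Over a short enough time, this drift changes the law of Brownian motion by an arbitrarily small amount in total variation. Regularity therefore gives $\eta<\rho/3$ with the following property. From any point within $3\eta$ of $q$, Brownian motion with drift $k_0$ hits $\mathbf O$ before leaving $\mathbf B_p$ with probability at least $0.9$.

Choose $t_1>0$ so that $|k_0|t_1\le\eta/2$, and so that $\sup_{t\le t_1}|W_t|\le\eta$ with probability at least $0.9$. The vector $k_0+f/t_1$ lies in $\mathbf K$. By switching rapidly among finitely many reports, the estimator can keep the integrated drift within $\eta/2$ of $t(k_0+f/t_1)$ for all $t\le t_1$.

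Suppose the robot starts within $\eta$ of $z$. With probability at least $0.9$, it stays within $3\eta$ of the segment $[z,q]$, hence in $\mathbf B_p$, and ends within $3\eta$ of $q$. The estimator then holds the drift at $k_0$. The collision probability is at least $0.81$. By compactness, finitely many such schedules cover $\mathbf A_p$.

*Step 4: the estimator.* Report the true state until $\sigma_\rho$. Let $y=X_{\sigma_\rho}$, and take the first net point $p$ with $|y-p|\le2\rho$. Hold the estimate at $y$ for time $\rho^2$. The drift is then constant and has norm at most $C_n/\rho$.

By Brownian scaling and the volume bound in Step 2, with probability at least $c_n$ the path stays in $\mathbf B(p,4\rho)$ and ends in $\mathbf A_p$. In that case, use the schedule of Step 3. Revert to the true state if the path misses $\mathbf A_p$ or leaves $\mathbf B_p$.

This is a $\delta$-estimator, and $\mathbf B_p$ does not meet the goal. Hence $\Gamma(\delta)\ge c_nN(\delta/10)$, and Lemma 2 completes the proof. ∎

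*Proof of Theorem 4.* Let $\mathbf E_v$ be the set of paths for which $X_t+v\in\mathbf O$ at some time $t<\sigma_0\wedge\tau_{2r}$. If $\sigma_{\delta/2}<\tau_{2r}$, then $\mathbf B(X_{\sigma_{\delta/2}},\delta)$ contains a ball of radius $\delta/2$ centered on $\partial\mathbf F$. The path therefore belongs to $\mathbf E_v$ for at least a fraction $2^{-n}a$ of the vectors $v\in\mathbf B(0,\delta)$. By Fubini's theorem and Lemma 2, some such $v$ satisfies

$$\mathbb P_x\{\mathbf E_v\}\ge c_naN_{2r}(\delta).$$

By (1) and the strong Markov property, $y\mapsto Z(y)\mathbb P_y\{\mathbf E_v\}$ is a solution on $\mathbf B(x,r)$. Lemma 1(i) extends the last bound to all starts in $\mathbf B(x,\delta)$. Thus the event $\mathbf E=\mathbf E_v\cap\{X_0\in\mathbf B(x,\delta)\}$ has probability

$$P:=\mathcal T^\beta\{\mathbf E\}\ge c_naN_{2r}(\delta).$$

Under the bias, $\hat X$ and $X$ have the same increments. Until either path is stopped, $\hat X$ therefore evolves as an offline run of $\mathcal U$ from $X_0-v$. On $\mathbf B(x,\delta)$, the points $X_0-v$ and $X_0$ have the same density. If this offline run belongs to $\mathbf E$, the true path collides before arriving. The online collision probability is thus at least $Q:=\mathcal T[\mathcal U]\{\mathbf E\}$.

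Relative entropy dominates squared Hellinger distance, so $(\sqrt P-\sqrt Q)^2\le\mathbb D[\mathcal T[\mathcal U]\|\mathcal T^\beta]$. It follows that $P\le2Q+2\,\mathbb D[\mathcal T[\mathcal U]\|\mathcal T^\beta]$. ∎

## Appendix D: Proof of the Near-Miss Bound

*Proof of Theorem 3.* Borell's inequality [10] states the following for a Gaussian measure $\pi$ and measurable sets $\mathbf A,\mathbf A'$. If $\mathbf A$ contains every translate of $\mathbf A'$ by a Cameron–Martin vector of norm at most $s$, then

$$\Phi^{-1}(\pi\{\mathbf A\})\ge\Phi^{-1}(\pi\{\mathbf A'\})+s .$$

Let $\pi$ be the law of the bridge of duration $t$. Its Cameron–Martin vectors vanish at both endpoints and satisfy $\|h\|_\infty\le\frac12\sqrt t\,\|\dot h\|_{L^2}$. We may therefore take $\mathbf A=\{\min d>0\}$, $\mathbf A'=\{\min d>\delta\}$ and $s=2\delta/\sqrt t$. With $z=\Phi^{-1}(e^{-I_t})$, the concavity of $\log\Phi$ gives

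$$\frac{\pi\{\mathbf A'\}}{\pi\{\mathbf A\}}\le\frac{\Phi(z-s)}{\Phi(z)}\le e^{-s\kappa(I_t)} .$$

Averaging over $T$ proves (3).

(a) Since $\mathbf F$ is bounded and connected, $0<I_t<\infty$ for every $t$. The right side of (3) is thus positive and concave in $\delta>0$, and it vanishes at $0$. It is at least $c\delta$ for $\delta\le r$. Now apply Lemma 3.

(b) Let $\mathbf B(p,\rho)\subset\mathbf O$, where $p=x+\theta(g-x)$ and $0<\theta<1$. At time $\theta t$, the bridge is Gaussian with mean $p$ and covariance $\theta(1-\theta)t$ times the identity. Hence $e^{-I_t}\le\Pr\{\chi_n^2\ge4\rho^2/t\}$. This gives $I_t\ge c/t$ on any bounded range of $t$.

By Lemma 4 and Markov's inequality, $T\le C\ell$ with probability at least $1/2$. On this event $I_T$ is bounded away from zero, so

$$\kappa(I_T)/\sqrt T\ge c\sqrt{I_T/T}\ge c'/\ell .$$

Substituting in (3) proves (b). ∎

## Appendix E: Proofs for the Examples

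*Proof of Theorem 5.* Constants depend only on the workspace, so $1/\ell\asymp1+\sqrt\beta$. Decrease $\eta_0$ from Lemma 4 so that $3\eta_0\le r$ and $d$ is smooth on $\overline{\mathbf F}\cap\{d\le3\eta_0\}$. Assume first that $\delta\le\min\{\eta_0,\ell/10\}$.

*Step 1: a differential inequality.* Let $y=x$ or $y\in\partial\mathbf B(g,2r)$. The bridge description gives

$$\mathbb P_y\{\sigma_\delta<T\}=1-\frac{G_\delta(y,g)}{G_0(y,g)}\le-\int_0^\delta\partial_\eta\log G_\eta(y,g)\,d\eta.\tag{8}$$

Put $u=G_\eta(y,\cdot)$ and $v=G_\eta(\cdot,g)$, and let $\nu$ be the outer normal of $\mathbf F_\eta$. Hadamard's formula [13] reads

$$-\partial_\eta G_\eta(y,g)=\tfrac12\int_{\partial\mathbf F_\eta}\partial_\nu u\,\partial_\nu v .$$

Fix a smooth field $\xi$ on $\overline{\mathbf F}$ that equals $-\nabla d$ on $\{d\le\eta_0\}$ and vanishes on $\{d\ge2\eta_0\}$. Away from the poles, direct differentiation gives Rellich's identity

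$$\begin{aligned}&\operatorname{div}\big[(\xi\cdot\nabla u)\nabla v+(\xi\cdot\nabla v)\nabla u-(\nabla u\cdot\nabla v+2\beta uv)\xi\big]\\&\qquad=\sum_{i,j}\partial_j\xi_i\,(\partial_iu\,\partial_jv+\partial_iv\,\partial_ju)-(\nabla u\cdot\nabla v+2\beta uv)\operatorname{div}\xi .\end{aligned}$$

On $\partial\mathbf F_\eta$ we have $u=v=0$ and $\xi=\nu$, so the normal component of the bracket is $\partial_\nu u\,\partial_\nu v$. Therefore

$$-\partial_\eta G_\eta(y,g)\le C\int_{\{\eta<d<2\eta_0\}}\big(|\nabla u||\nabla v|+\beta uv\big).$$

Cover this region by balls $\mathbf B$ of radius $c\ell$, centered in it and with bounded overlap. Each contains a ball $\mathbf B'\subset\mathbf F_\eta$ whose radius and distance from $\partial\mathbf F_\eta$ are both of order $\ell$.

Carleson's estimate [17] applies to a positive harmonic function vanishing on a piece of Lipschitz boundary. It bounds the function in a smaller boundary ball by a constant times its value at an interior point at comparable depth. Apply it, together with Harnack's inequality, to $u(z)\cos(\sqrt{2\beta}\,t)$, which is harmonic in $(z,t)$ and positive for $|t|<\ell$. With $u$ extended by zero, this gives $\sup_{2\mathbf B}u\le C\inf_{\mathbf B'}u$, uniformly in $\eta$ and $\beta$. The same holds for $v$.

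Caccioppoli's inequality gives $\int_{\mathbf B}|\nabla u|^2\le C\ell^{-2}\int_{2\mathbf B}u^2$, and likewise for $v$. By Cauchy–Schwarz, $\int_{\mathbf B}|\nabla u||\nabla v|\le C\ell^{-2}\int_{\mathbf B'}uv$. Summing over the balls,

$$-\partial_\eta\log G_\eta(y,g)\le\frac{C}{\ell^2}\cdot\frac{\int_{\{\eta<d<r\}}G_\eta(y,z)G_\eta(z,g)\,dz}{G_\eta(y,g)}.\tag{9}$$

*Step 2: near misses.* For $y=x$, (8), (9) and Lemma 4 give $N_0(\delta)\le C\delta/\ell$. Theorem 3(b) gives $N_0(\delta)\ge c\delta/\ell$.

Now let $y\in\partial\mathbf B(g,2r)$. Write $k(\rho)$ for the free-space Green function of $\beta-\frac12\Delta$ at distance $\rho$. The integrand in (9) is at most $k(5r)k(7r)$. By the maximum principle on $\mathbf B(g,7r)$, the denominator is at least $k(2r)-k(7r)$. Since $\log k(\rho)\sim-\sqrt{2\beta}\,\rho$ as $\beta\to\infty$, the right side of (9) is at most $1$ for all $\beta$ above some $\beta_0$.

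For these $\beta$, (8) and the strong Markov property at $\tau_{2r}$ give $N_{2r}(\delta)\ge N_0(\delta)-\delta$. After increasing $\beta_0$, this is at least $c\delta/\ell$. For $\beta\le\beta_0$, Lemma 3 gives the same bound. Hence

$$N_{2r}(\delta)\asymp N(\delta)\asymp N_0(\delta)\asymp\delta/\ell ,$$

and Theorems 1 and 2 give $\Gamma(\delta)\asymp\delta/\ell$.

At $\delta=\min\{\eta_0,\ell/10\}$, the ratio $\delta/\ell$ is bounded below. All the probabilities are nondecreasing in $\delta$ and at most $1$, so the claims for larger $\delta$ follow.

*Step 3: information and time.* By (1),

$$D:=\mathbb D[\mathcal T^\beta\|\mathcal T^\perp]=\mathbb E\big[\log Z(X_\tau)-\beta\tau\big]-\log Z(x).\tag{10}$$

On the goal sphere, $Z$ is bounded by its value for $\beta=0$. Lemma 4 therefore gives $D\le C/\ell$ and $\mathbb E[\tau]\le C\ell$.

Girsanov's theorem also gives $D=\frac12\mathbb E\int_0^\tau|b(X_t)|^2dt$. Since $\mathbb E[X_\tau]-x=\mathbb E\int_0^\tau b(X_t)\,dt$, Cauchy–Schwarz yields $(|x-g|-r)^2\le2D\,\mathbb E[\tau]$. This supplies both matching lower bounds. ∎

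*Proof of Proposition 1.* For small $\eta$, the new free space is connected and regular, and it contains $\mathbf B(x,8r)$ and $\mathbf B(g,8r)$. Every path to the goal crosses $\partial\mathbf B(x,9r)$, so $N(\delta)=1$. Theorem 2 gives $\Gamma(\delta)\ge c_n$.

The new planner is the old one conditioned to avoid the added balls. For $n\ge2$, a Brownian bridge almost surely misses any finite set that excludes its endpoints. The probability of the conditioning event therefore increases to $1$ as $\eta\downarrow0$, from $x$ and from every point of the goal sphere. It follows that $\mathbb E[\tau]$ converges, and that the new function $Z$ increases to the old one at these points. The convergence is uniform on the goal sphere by Dini's theorem. By (10), the relative entropy converges as well. ∎
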